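# Sharp Stability for Recovering the Inputs of a Fixed-Reference Entropy-Regularized Wasserstein Barycenter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the inputs of a fixed-reference entropy-regularized barycenter are determined when its density is known up to a relative error $\delta$. For the quadratic cost on a convex body, we find the worst-case error up to constant factors. The answer holds in every dimension and for every weight vector, uniformly in $\delta$ and in the regularization $\epsilon\le1$. It is governed by the approximate integer relations among the weights. For almost all weights, the error tends to zero exactly when $\epsilon\log(1/\delta)\to\infty$. For such weights, fixed $\epsilon$ and a uniform reference, the minimax rate for recovering all inputs, up to translations, from $n$ samples of their barycenter is $\sqrt{\log\log n/\log n}$.

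## 1. Introduction

A Wasserstein barycenter replaces several probability measures by one [1]. Most information about the individual measures is lost. On the line, for example, only an average of their quantile functions survives.

Entropy regularization changes this picture. For the fixed-reference model of Li, Genevay, Yurochkin, and Solomon [9], Gamage [4] proved that the barycenter has a continuous positive density, equal to a weighted geometric mean with one factor for each input. When the cost is quadratic, these factors are entire functions, and their complex zeros leave a trace in the product. We ask how usable this trace is. *If the density is known up to a relative error $\delta$, how accurately are the inputs determined?*

Earlier work addresses neighboring questions. Chizat [3] proved that the barycenter is stable under perturbations of the inputs. The analysis problem of [11, 13] recovers the weights when the inputs are known, and private barycenter algorithms [5] are designed to conceal the input data. The closest quantitative result concerns a single input. With Lebesgue reference on the line, the barycenter is then a Gaussian convolution, and Wu and Yang [14] obtained the optimal deconvolution rate $\log\log n/\log n$. Products of powers of characteristic functions also occur in Linnik's theory of $\alpha$-decompositions [10], and stability of decompositions has been studied since Sapogov; see [2]. We know of no earlier stability estimate for recovering several unknown inputs from one barycenter.

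Our main result gives the worst-case error in the distance $W_1$, modulo translations that leave the barycenter unchanged. Let $\lambda$ be the weight vector, and define $L>1/\epsilon$ by $(\epsilon L)^L=1/\delta$. The error is comparable to
$$
\frac1{\sqrt N}+\frac1{1+\epsilon N},
\qquad
N=\min_{m\in\mathbb Z^p\setminus\{0\}}\Big(|m|_\infty+L\,|m\cdot\lambda|^{1/L}\Big).
$$
Uniqueness for exact data and rationally independent weights is a short consequence of Hadamard's factorization theorem. The substance of the result is the two-sided rate, including its dependence on $\epsilon$ and on the arithmetic of $\lambda$.

For the upper bound, we pair the zeros of two competing families of Laplace transforms. This controls the cumulants of the conditional laws of the optimal plans, and then their distance. For the lower bound, we move convolution factors from some inputs to others. Three tools are borrowed: bounding cumulants through zeros, as in [7]; passing from moments to $W_1$ by polynomial approximation, as in [6]; and matching Gaussian moments by quadrature, as in [14].

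Section 2 recalls the model, and Section 3 formulates the inverse problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats exact data, typical weights, and sampling, and Section 7 concludes.

## 2. The Barycenter and Its Laplace Representation

Let $K\subset\mathbb R^d$ be compact and convex, with $0$ in its interior. Fix $\eta\in\mathcal P(K)$ with support $K$. Let $p\ge2$, and let $\lambda_1,\dots,\lambda_p>0$ have sum one. Throughout,
$$0<\epsilon\le1,\qquad T:=1/\epsilon .$$
Given $\boldsymbol\nu=(\nu_1,\dots,\nu_p)\in\mathcal P(K)^p$, we minimize
$$
\sum_i\lambda_i\Big[\int\tfrac12|x-y|^2\,d\gamma_i+\epsilon\,\mathrm{KL}(\gamma_i\mid\nu_i\otimes\eta)\Big]
$$
over plans $\gamma_i$ with first marginals $\nu_i$ and a common second marginal. The optimal second marginal is the barycenter.

**Theorem 2.1 (Optimality System; [4, Lemma 4.1 and Theorems 3.3, 5.3, 6.1]).** *There is a unique minimizer. A feasible tuple is the minimizer if and only if*
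$$
\frac{d\gamma_i}{d(\nu_i\otimes\eta)}=e^{T(\phi_i(x)+\psi_i(y)-|x-y|^2/2)}
$$
*for some $\phi_i\in C(\operatorname{spt}\nu_i)$ and $\psi_i\in C(K)$ with $\sum_i\lambda_i\psi_i=0$. The barycenter is then $\rho\eta$, where*
$$
\rho(y)=\prod_i\Big(\int e^{T(\phi_i(x)-|x-y|^2/2)}\,d\nu_i(x)\Big)^{\lambda_i}.
$$

For a compactly supported probability measure $\alpha$, define its Laplace transform and its tilts by
$$
\widehat\alpha(z)=\int e^{x\cdot z}\,d\alpha(x),
\qquad
\alpha^y(dx)=\frac{e^{Tx\cdot y}}{\widehat\alpha(Ty)}\,\alpha(dx).
$$

**Lemma 2.2 (Laplace Representation).** *For $\alpha_1,\dots,\alpha_p\in\mathcal P(K)$, set*
$$
\rho(y)=\frac1Z\,e^{-T|y|^2/2}\prod_i\widehat\alpha_i(Ty)^{\lambda_i},
\qquad
\nu_i=\int\alpha_i^y\,\rho(y)\,d\eta(y),
\tag{1}
$$
*where $Z$ makes $\rho\eta$ a probability measure. Then $\rho\eta$ is the barycenter of $\boldsymbol\nu$. Every $\boldsymbol\nu\in\mathcal P(K)^p$ arises in this way.*

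*Proof.* In (1) we have $\nu_i=w_i\alpha_i$ with $w_i$ continuous and positive. The plans $\alpha_i^y(dx)\rho(y)\eta(dy)$ have the form required in Theorem 2.1, with
$$
T\phi_i=\tfrac T2|x|^2-\log(Zw_i),
\qquad
T\psi_i=\sum_j\lambda_j\log\widehat\alpha_j(Ty)-\log\widehat\alpha_i(Ty).
$$
Conversely, given $\boldsymbol\nu$, take $\alpha_i$ proportional to $e^{T(\phi_i-|x|^2/2)}\nu_i$. Theorem 2.1 gives the formula for $\rho$. It also shows that $\alpha_i^y$ is the conditional law of $x$ given $y$ under $\gamma_i$. ∎

## 3. The Inverse Problem

Write $\nu+v$ for the translate of $\nu$ by $v$.

**Definition 3.1 (Modulus of Stability).** For two tuples of inputs, let
$$
D(\boldsymbol\nu,\boldsymbol\nu')=\inf_{\sum_i\lambda_iv_i=0}\ \max_iW_1(\nu_i+v_i,\nu_i').
$$
Denote their barycenter densities by $\rho$ and $\rho'$. For $0\le\delta<1$, set
$$
\omega(\epsilon,\delta)=\sup\big\{D(\boldsymbol\nu,\boldsymbol\nu'):\ \boldsymbol\nu,\boldsymbol\nu'\in\mathcal P(K)^p,\ \|\log\rho-\log\rho'\|_\infty\le\delta\big\}.
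$$

**Remark 3.2 (Why Translations Are Removed).** Translating the first variable of $\gamma_i$ by $v_i$ preserves the entropy terms. If $\sum_i\lambda_iv_i=0$, it changes the total cost by a constant independent of the plans. No barycenter can detect such translations.

**Definition 3.3 (Resolution).** For $0<\delta<1$, let $L>T$ be the unique solution of $(T/L)^L=\delta$. With $|m|=\max_i|m_i|$, set
$$
N=\min_{m\in\mathbb Z^p\setminus\{0\}}\Big(|m|+L\,|m\cdot\lambda|^{1/L}\Big).
\tag{2}
$$

Testing a coordinate vector gives $1\le N\le L+1\le2L$.

The letters $c,C$ denote positive constants that may change from line to line. In Section 4 they depend only on $K$ and $p$. In Section 5 they may also depend on $\eta$ and $\min_i\lambda_i$. Since $L\ge1$, constant factors can be absorbed into $C^L$.

We use the following classical facts about a polynomial $P$ of degree at most $n$ with $|P|\le1$ on $[-1,1]$; see [12]. Markov's inequality gives $|P'|\le n^2$ on $[-1,1]$. The Bernstein–Walsh inequality gives
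$$
|P(z)|\le\big|z+\sqrt{z^2-1}\big|^n\le(1+2|z|)^n,\qquad z\in\mathbb C,
\tag{3}
$$
where the branch has modulus at least one. For $|\operatorname{Re}z|\le3/4$, the middle term is at most $e^{Cn|\operatorname{Im}z|}$. Cauchy's estimate on a circle of radius $k/(4n)$ therefore yields
$$
|P^{(k)}|\le(Cn)^k\quad\text{on }[-\tfrac12,\tfrac12],\qquad 1\le k\le n.
\tag{4}
$$

## 4. Stability of the Inputs

Fix $b\ge1$ such that $|x|\le b$ and $|x\cdot(y'-y)|\le b$ for all $x,y,y'\in K$. Let $\mathcal E$ be the set of Laplace transforms of probability measures on $[-b,b]$. Each $f\in\mathcal E$ satisfies
$$|f(z)-1|\le e^{b|z|}-1,\qquad |f'(z)|\le be^{b|z|},$$
and $f(x+\cdot)/f(x)\in\mathcal E$ for real $x$. Zeros are always counted with multiplicity. By Jensen's formula, $f$ has at most $ebr$ zeros in $|z|\le r$. By Hadamard's factorization theorem, the Taylor coefficients of $\log f$ at zero are
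$$
[z^k]\log f=-\frac1k\sum_{f(\zeta)=0}\zeta^{-k},\qquad k\ge2.
\tag{5}
$$

In the next three lemmas, $f_i,g_i\in\mathcal E$ are such that
$$
h:=\sum_i\lambda_i\log\frac{g_i}{f_i}
\quad\text{satisfies}\quad |h|\le2\delta\ \text{ on }[0,T].
\tag{6}
$$
Put $\Pi=\prod_if_ig_i$ and $B=2pb$. The derivative $h'$ extends meromorphically to $\mathbb C$. The function $E=\Pi h'$ is entire, and
$$|\Pi(z)|\le e^{B|z|},\qquad |E(z)|\le2be^{B|z|}.$$

**Lemma 4.1 (Continuation of Smallness).** *On $[0,T]$ we have $|h'|\le C\delta\log^2(e/\delta)$. If $T\le R\le L/4$, then*
$$|E(z)|\le(CR/L)^L\qquad\text{for }|z|\le2R.$$

*Proof.* Let $J\subset[0,T]$ be an interval of length $r=1/(4b)$ with midpoint $x$. On $|z-x|\le r$, the quotients $f_i(z)/f_i(x)$ and $g_i(z)/g_i(x)$ lie within $1/2$ of $1$. Hence $h$ is holomorphic there, with $|h|\le4$.

Let $P$ be its Taylor polynomial at $x$ of degree $n=\lceil\log_2(2/\delta)\rceil$. On $J$, Cauchy's estimates give $|h-P|\le C\delta$ and $|h'-P'|\le Cn\delta$. Thus $|P|\le C\delta$ on $J$, and Markov's inequality gives $|P'|\le Cn^2\delta$. This proves the first claim.

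Since $\log(1/\delta)\le L^2$ and $T\le L$, we obtain $|E|\le(CT/L)^L$ on $[0,T]$. Let $S$ be the Taylor polynomial of $E$ at zero of degree $\lfloor L\rfloor$. Because $|E|\le C^L$ on $|z|\le L$,
$$|E(z)-S(z)|\le(C|z|/L)^L\qquad\text{for }|z|\le L/2.$$
In particular, $|S|\le(CT/L)^L$ on $[0,T]$. Rescaling (3) to this interval gives $|S(z)|\le(CR/T)^L(CT/L)^L$ for $|z|\le2R$. Adding the remainder proves the second claim. ∎

We need Cartan's minimum modulus estimate [8, Chapter I, Theorem 11] in the following form. If $\Pi$ is entire, $\Pi(0)=1$ and $|\Pi(z)|\le e^{B|z|}$, then for $r>0$ and $\tau>2$ the set
$$\{|z|\le r:\ \log|\Pi(z)|\le-2eBr\tau\}$$
is covered by discs whose radii have sum at most $6e^{3-\tau}r$.

The next lemma is where the arithmetic of the weights enters.

**Lemma 4.2 (Pairing of Zeros).** *There is $a=a(K,p)\in(0,1/8]$ such that the following holds whenever $aN\ge T$. For each $i$, some zeros of $f_i$ can be paired bijectively with zeros of $g_i$ so that every unpaired zero of either function has modulus greater than $aN$. Each pair lies in a disc*
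$$
|z-w|\le\min\big\{|w|/2,\ C|w|e^{-cN/|w|}\big\}
\tag{7}
$$
*for some $w\neq0$.*

*Proof.* Put $R=aN$, so that $T\le R\le L/4$. The constants in this proof do not depend on $a$.

We first choose contours. The coarea formula gives
$$
\int_0^\infty\operatorname{length}\{|z|\le2R:\ |\Pi(z)|=t\}\,dt=\int_{|z|\le2R}|\Pi'|\le C^N.
$$
Hence $|\Pi|$ has a regular value $t\in(e^{-N}/2,e^{-N})$ for which this length is at most $C^N$. Let $O$ be a component of $\{|\Pi|<t\}$ containing a point $w$ with $|w|\le R$. Since $\Pi(0)=1$, we have $w\ne0$.

Apply Cartan's estimate with $r=2|w|$ and $\tau=N/(4eB|w|)\ge1/(4eBa)$. The diameters of the resulting discs have sum at most
$$\ell=24e^3|w|\,e^{-N/(4eB|w|)}.$$
For small $a$ we have $\tau>2$ and $\ell<|w|/2$. The radii of the circles about $w$ that meet one of these discs form a set of measure at most $\ell$. Any other circle about $w$ of radius less than $|w|$ misses $O$. Since $O$ is connected, it lies in $|z-w|\le\ell$. In particular, its boundary is a finite union of smooth curves in $|z|<2R$.

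We now count zeros. Let $m_i$ be the number of zeros of $g_i$ in $O$ minus the number of zeros of $f_i$ in $O$. Then $|m|\le2ebR$. The residue theorem, Lemma 4.1 and $N\le2L$ give
$$
|m\cdot\lambda|=\frac1{2\pi}\Big|\int_{\partial O}\frac E\Pi\,dz\Big|
\le C^Ne^N(CR/L)^L\le(C_1R/L)^L.
$$
Therefore
$$|m|+L|m\cdot\lambda|^{1/L}\le(2eb+C_1)aN.$$
For small $a$ this is less than $N$, so (2) forces $m=0$.

We can thus pair the zeros of $f_i$ and $g_i$ inside each such component. These components contain every zero of modulus at most $R$. ∎

**Lemma 4.3 (Cumulant Bounds).** *If $aN\ge T$, then for every $i$ and every $k\ge2$,*
$$\big|[z^k]\log(g_i/f_i)\big|\le(Ck/N)^{k-1}.$$

*Proof.* We estimate the sums in (5). Let $(\zeta,\zeta')$ be a pair, with $f_i(\zeta)=0$. On the disc (7) we have $|w|/2\le|z|\le3|w|/2$. Integrating the derivative of $z^{-k}$ from $\zeta$ to $\zeta'$ gives, with $A=cN/2$,
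$$
|\zeta^{-k}-\zeta'^{-k}|\le C^k|\zeta|^{-k}e^{-A/|\zeta|}
\le C^k\int_{|\zeta|}^\infty kr^{-k-1}e^{-A/r}\,dr.
$$
There are at most $ebr$ such $\zeta$ of modulus at most $r$. The sum over all pairs is therefore at most
$$
C^kebk\int_0^\infty r^{-k}e^{-A/r}\,dr=C^kebk\,(k-2)!\,A^{1-k}.
$$
The unpaired zeros contribute at most $2ebk\int_{aN}^\infty r^{-k}\,dr\le4eb\,(aN)^{1-k}$. Since $k\le2(k-1)$, both bounds have the required form. ∎

For a polynomial $u$ in $d$ variables, let $\|u\|$ be the sum of the absolute values of its coefficients.

**Lemma 4.4 (From Cumulants to Transport Distance).** *Let $\mu,\mu'$ be probability measures on $[-3b,3b]^d$ with equal means. Near zero, write $\log(\widehat{\mu'}/\widehat\mu)=\sum_{k\ge2}u_k$, with $u_k$ homogeneous of degree $k$. If $\|u_k\|\le(Ak/N)^{k-1}$ for all $k\ge2$, then*
$$W_1(\mu,\mu')\le C(A,b,d)\,N^{-1/2}.$$

*Proof.* Let $\varphi$ be $1$-Lipschitz on $\mathbb R^d$. By Jackson's theorem [12], there are polynomials $P_n$ of total degree at most $n$ with $|\varphi-P_n|\le C/n$ on $[-6b,6b]^d$.

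Take $n=2^l$ and write $P_n=P_1+\sum_{j=1}^l(P_{2^j}-P_{2^{j-1}})$. The $j$th difference is bounded by $C2^{-j}$. Applying (4) in each variable and summing over $j$ gives, for multi-indices $\kappa$ of order $|\kappa|\ge2$,
$$|\partial^\kappa P_n|\le(C_2n)^{|\kappa|}/n\qquad\text{on }[-3b,3b]^d.$$

Expand $\widehat{\mu'}=\widehat\mu\sum_\kappa a_\kappa z^\kappa$. Here $a_0=1$, and the terms of order one vanish. Applying $P_n(\partial_z)$ at $z=0$ yields
$$\int P_n\,d(\mu'-\mu)=\sum_{2\le|\kappa|\le n}a_\kappa\int\partial^\kappa P_n\,d\mu.$$
The norm $\|\cdot\|$ is submultiplicative, so
$$
\Big|\int P_n\,d(\mu'-\mu)\Big|\le\frac1n\exp\Big(\sum_{k=2}^n\|u_k\|(C_2n)^k\Big)
\le\frac1n\exp\Big(C_2n\sum_{k=2}^n(k\tau)^{k-1}\Big),
$$
where $\tau=AC_2n/N$.

Consecutive terms of the last sum have ratio at most $en\tau$. If $n^2\le cN$ with $c$ small, this ratio is at most $1/2$, and the exponent is at most $4C_2n\tau\le1$. Hence $|\int\varphi\,d(\mu'-\mu)|\le C/n$. Choose the largest power of two with $n^2\le cN$. If there is none, then $N<1/c$ and the claim is trivial. ∎

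**Theorem 4.5 (Stability).** *For $0<\epsilon\le1$ and $0<\delta<1$,*
$$\omega(\epsilon,\delta)\le C\Big(\frac1{\sqrt N}+\frac1{1+\epsilon N}\Big),$$
*where $C$ depends only on $K$ and $p$.*

*Proof.* If $aN<T$, the bound $D\le\operatorname{diam}K$ suffices. Assume $aN\ge T$. Then $L\ge N/2\ge2T$, so $\delta\le2^{-N/2}$ and
$$\delta\le\delta\log^2(e/\delta)\le C/N.\tag{8}$$

Let $\|\log\rho-\log\rho'\|_\infty\le\delta$. Represent the two tuples by $(\alpha_i)$ and $(\alpha_i')$ as in Lemma 2.2, and put $u_i=\log(\widehat{\alpha_i'}/\widehat{\alpha_i})$ on $\mathbb R^d$. By (1), the oscillation of $\sum_i\lambda_iu_i$ on $TK$ is at most $2\delta$.

First, we restrict to lines. For $y,y'\in K$, set
$$f_i(z)=\frac{\widehat\alpha_i\big(Ty+z(y'-y)\big)}{\widehat\alpha_i(Ty)},$$
and define $g_i$ from $\alpha_i'$ in the same way. These functions belong to $\mathcal E$, and they satisfy (6) because $K$ is convex. Let $u^y_{i,k}$ be the homogeneous Taylor term of degree $k$ of $u_i$ at $Ty$. Lemma 4.3 gives
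$$|u^y_{i,k}|\le(Ck/N)^{k-1}\quad\text{on }K-y,\qquad k\ge2.$$

The set $K-y$ contains a cube of fixed size centered at $-y$. By (3), applied in each variable, a polynomial of degree $k$ bounded by one on this cube is bounded by $C^k$ on the unit polydisc. Cauchy's estimates then bound its norm $\|\cdot\|$ by $C^k$. Consequently,
$$\|u^y_{i,k}\|\le(Ck/N)^{k-1},\qquad k\ge2,\quad y\in K.\tag{9}$$
The same argument in degree one, with Lemma 4.1 and (8), gives $|\sum_i\lambda_i\nabla u_i(0)|\le C/N$.

Next, we compare the conditional laws. The mean of $(\alpha_i')^y$ minus the mean of $\alpha_i^y$ is $\nabla u_i(Ty)$. By (9) and Lemma 4.4,
$$W_1\big(\alpha_i^y+\nabla u_i(Ty),\,(\alpha_i')^y\big)\le CN^{-1/2}.$$
The case $k=2$ of (9) bounds the Hessian of $u_i$ by $C/N$ on $TK$. The vectors $v_i=\nabla u_i(0)-\sum_j\lambda_j\nabla u_j(0)$ therefore satisfy
$$\sum_i\lambda_iv_i=0,\qquad |v_i-\nabla u_i(Ty)|\le CT/N\quad\text{for }y\in K.$$

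Finally, integrate in $y$ using (1). Since $\|\rho-\rho'\|_{L^1(\eta)}\le2\delta$,
$$W_1(\nu_i+v_i,\nu_i')\le C\big(N^{-1/2}+T/N+\delta\big).$$
The result follows from (8) and $T/N\le2/(1+\epsilon N)$. ∎

## 5. Optimality of the Estimate

Fix $s\in(0,1]$ such that $K$ contains the closed ball of radius $9s$ about zero. Put
$$M=N+T,\qquad I=[-bT,bT].$$
Note that $M\le3L$ and $T/M=1/(1+\epsilon N)$.

**Lemma 5.1 (Exchange of Factors).** *There are $c,C_0>0$ with the following property. If $L\ge C_0T$, then, after relabeling the indices, there are probability measures $\beta_i,\beta_i'$ on $[-s,s]$ with $\beta_1'=\delta_0$ whose Laplace transforms $f_i,g_i$ satisfy, on $I$,*
$$
\Big|\sum_i\lambda_i\log\frac{g_i}{f_i}\Big|\le\frac\delta2,
\qquad
(\log f_1)''\ge\frac cM,
\qquad
|(\log f_1)^{(4)}|\le\frac2{M^2}.
\tag{10}
$$

*Proof.* We choose a small constant $\theta$ first and a large constant $C_0$ afterwards. The constants $C$ in this proof do not depend on $\theta$.

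*Case 1: $M\le\theta L$.* Here we use an approximate integer relation. A minimizer $m$ in (2) has $|m|\le N$ and $|m\cdot\lambda|\le(N/L)^L$. Multiply it by $\lfloor M/|m|\rfloor$, which is at most $2^L$. After relabeling and a change of sign,
$$M/2\le m_1=|m|\le M,\qquad |m\cdot\lambda|\le(2M/L)^L.$$
Set $r=M/\theta$ and $t=m\cdot\lambda/\lambda_2$. For small $\theta$,
$$2bT\le r\le L,\qquad |t|\le(C\theta r/L)^L\le1.$$

Let $H(z)=\cosh(z/r)$, and let $U$ be the Laplace transform of the uniform law on $[-s/2,s/2]$. We approximate $UH^t$ by the transform of a probability measure. On $|z|\le r$ we have $|H-1|\le\cosh1-1$, hence $|\log H|\le1$. We also have $|U|\le e^L$ there. The Taylor coefficients of $G=U(H^t-1)$ therefore satisfy
$$G_0=0,\qquad |G_k|\le(C\theta r/L)^Lr^{-k}.\tag{11}$$
For $k\le L$, this gives $k!\,|G_k|\le(C\theta)^L(r/L)^{L-k}\le(C\theta)^L$.

Let $Q$ be the polynomial of degree at most $L$ determined by
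$$\int_{-s/2}^{s/2}x^kQ(x)\,dx=k!\,G_k,\qquad0\le k\le L.$$
The orthonormal Legendre polynomials of degree at most $L$ on this interval have coefficient sums and suprema at most $C^L$. Expanding $Q$ in them gives $|Q|\le(C\theta)^L\le1$ on the interval. Thus $1/s+Q$ is a probability density on $[-s/2,s/2]$. Let $V$ be its Laplace transform.

The functions $V-U$ and $G$ have the same Taylor coefficients of order at most $L$. Moreover, $|V-U|\le(C\theta)^L$ on $|z|\le L$. Estimating the two Taylor tails by Cauchy's inequality and (11), we find on $I$ that
$$
|V-UH^t|\le2(C\theta)^L(bT/L)^L+2(C\theta r/L)^L(bT/r)^L\le(C\theta)^L\delta.
\tag{12}
$$

Write $m_i^\pm$ for the positive and negative parts of $m_i$. Define
$$
f_i=H^{m_i^+},\quad g_i=H^{m_i^-}\quad(i\ne2),
\qquad
f_2=UH^{m_2^+},\quad g_2=VH^{m_2^-}.
$$
These are transforms of probability measures supported in $|x|\le\theta+s/2\le s$, and $g_1=1$. Furthermore,
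$$\sum_i\lambda_i\log\frac{g_i}{f_i}=\lambda_2\log\frac V{UH^t}.$$
Since $UH^t\ge1/e$ on $I$, (12) gives the first bound in (10) for small $\theta$. From $\log f_1=m_1\log\cosh(z/r)$ we get, on $I$,
$$(\log f_1)''\ge\frac{\theta^2}{4M},\qquad |(\log f_1)^{(4)}|\le\frac{2M}{r^4}\le\frac2{M^2}.$$

*Case 2: $M>\theta L$.* Here we exchange an almost Gaussian factor. Let $n=\lceil L\rceil$. Gauss–Hermite quadrature provides a random variable $\xi$ with $|\xi|\le2\sqrt n$ whose moments of order less than $2n$ are those of the standard Gaussian.

For $i=1,2$, put $\sigma_i^2=\theta^2/(\lambda_in)$. For small $\theta$ we have $2\sigma_i\sqrt n\le s$. Let $\beta_1$ and $\beta_2'$ be the laws of $\sigma_1\xi$ and $\sigma_2\xi$. Let all the other measures be $\delta_0$.

The function
$$\chi_i(z)=e^{-\sigma_i^2z^2/2}\,\mathbb Ee^{\sigma_i\xi z}-1$$
vanishes to order at least $2n$ at zero and is bounded by $e^{2n}$ on $|z|\le n$. For large $C_0$, the Schwarz lemma gives
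$$|\chi_i(z)|\le(2ebT/L)^{2L}\le8^{-L}\delta\qquad\text{for }|z|\le2bT.$$
Since $\lambda_1\sigma_1^2=\lambda_2\sigma_2^2$, the sum in (10) equals $\lambda_2\log(1+\chi_2)-\lambda_1\log(1+\chi_1)$. This proves the first bound.

On $I$, Cauchy's estimates give $(\log f_1)''=\sigma_1^2+O(8^{-L})$ and $(\log f_1)^{(4)}=O(8^{-L})$. The other two bounds follow because $\theta L<M\le3L$ and $L\ge C_0$. ∎

**Theorem 5.2 (Sharp Modulus of Stability).** *For $0<\epsilon\le1$ and $0<\delta<1$,*
$$
c\Big(\frac1{\sqrt N}+\frac1{1+\epsilon N}\Big)\le\omega(\epsilon,\delta)\le C\Big(\frac1{\sqrt N}+\frac1{1+\epsilon N}\Big).
$$
*Here $C$ depends only on $K$ and $p$, while $c$ depends only on $K$, $p$, $\eta$ and $\min_i\lambda_i$.*

*Proof.* Only the lower bound remains. Suppose first that $L\ge C_0T$, and place the measures of Lemma 5.1 on the first coordinate axis. For a probability measure $\pi$ on the segment $[-8s,8s]$ of that axis, apply Lemma 2.2 to
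$$\alpha_i=\pi*\beta_i,\qquad\alpha_i'=\pi*\beta_i'.$$
By (10), the logarithms of the unnormalized densities differ by at most $\delta/2$. The same then holds for the normalizing constants. Hence $\|\log\rho-\log\rho'\|_\infty\le\delta$. We make two choices of $\pi$.

*First choice.* Take $\pi=\delta_0$, so that $\nu_1'=\delta_0$. For $y\in K$, let $\xi$ have law $\beta_1^y$. By (10), its variance $\sigma^2$ is at least $c/M$, and its fourth central moment $\mu_4$ is at most $3\sigma^4+2/M^2\le C\sigma^4$. For every real $v$, Hölder's inequality gives
$$
\mathbb E|\xi+v|\ge\tfrac12\mathbb E|\xi-\mathbb E\xi|\ge\frac{\sigma^3}{2\sqrt{\mu_4}}\ge cM^{-1/2}.
$$
Integrating in $y$, we obtain
$$\omega(\epsilon,\delta)\ge cM^{-1/2}.\tag{13}$$

*Second choice.* We claim that also
$$\omega(\epsilon,\delta)\ge cT/M.\tag{14}$$
For $T$ below any fixed constant, this follows from (13). We may therefore assume that $T$ is large.

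Put $\Phi=\prod_if_i^{\lambda_i}$ on $\mathbb R$, and consider the convex function
$$\Lambda(x)=\frac1T\log\int e^{T(xy_1-|y|^2/2)}\,\Phi(Ty_1)\,d\eta(y).$$
Since $|\log\Phi(z)|\le s|z|$, we have $\Lambda(0)\le s^2/2$. The balls of radius $2s$ about $\pm8se_1$ have positive $\eta$-measure. Restricting the integral to them gives $\Lambda(\pm8s)\ge20s^2-C/T$. For large $T$, convexity yields
$$
\Lambda'(8s)-\Lambda'(-8s)\ge\frac{\Lambda(8s)+\Lambda(-8s)-2\Lambda(0)}{8s}\ge4s.
\tag{15}
$$

Let $\pi$ put masses proportional to $e^{-T\Lambda(\pm8s)}$ at $\pm8s$. Draw $Y$ from $\rho\eta$. Given $Y$, draw $S$ from $\pi^Y$ and $\xi$ from $\beta_1^Y$ independently. By (1), $S$ takes the values $\pm8s$ with equal probability. Writing $\mathbb E_\pm$ for expectation given $S=\pm8s$, we have $\mathbb E_\pm Y_1=\Lambda'(\pm8s)$.

Tilting commutes with convolution, so $\nu_1$ is the law of $S+\xi$. The measure $\nu_1'=\int\pi^y\rho'\,d\eta$ is within $C\delta$ in $W_1$ of the law of $S$. Since $|\xi|\le s$, the coupling $(S+\xi+v,S)$ is monotone for every real $v$, and hence optimal. Projecting onto the first axis, we get
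$$
D(\boldsymbol\nu,\boldsymbol\nu')+C\delta\ge\inf_v\mathbb E|\xi+v|\ge\tfrac12(\mathbb E_+\xi-\mathbb E_-\xi).
$$

Now $\mathbb E[\xi\mid Y,S]=(\log f_1)'(TY_1)$. By (10), the function $(\log f_1)'(Ty_1)-cTy_1/M$ is nondecreasing in $y_1$. The law of $Y$ given $S=8s$ has density proportional to $e^{16sTy_1}$ with respect to its law given $S=-8s$. A nondecreasing function of $Y_1$ thus has at least as large a mean under $\mathbb E_+$ as under $\mathbb E_-$. By (15),
$$\mathbb E_+\xi-\mathbb E_-\xi\ge4scT/M.$$
Finally, $\delta\le C_0^{-L}\le3/(C_0M)$. Enlarging $C_0$ absorbs the term $C\delta$ and proves (14).

If $N\ge T$, then $N^{-1/2}\le\sqrt2M^{-1/2}$. Otherwise, $N^{-1/2}\le1\le2T/M$. So (13) and (14) prove the theorem when $L\ge C_0T$.

If $L<C_0T$, decrease $\delta$ until $L=C_0T$. This cannot increase $\omega$, and (14) with $M\le3L$ then gives $\omega\ge c/(3C_0)$. This suffices because the expression in the theorem is at most $2$. ∎

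## 6. Exact Data, Typical Weights, and Sampling

We write $\asymp$ for equality up to constant factors. Let $q$ be the least value of $|m|$ over nonzero $m\in\mathbb Z^p$ with $m\cdot\lambda=0$. Set $q=\infty$ if there is no such $m$.

**Corollary 6.1 (Exact Data).** *With the constants of Theorem 5.2,*
$$\omega(\epsilon,0)\asymp\frac1{\sqrt q}+\frac1{1+\epsilon q}.$$

*Proof.* As $\delta\to0$, we have $L|m\cdot\lambda|^{1/L}\to\infty$ for each $m$ with $m\cdot\lambda\ne0$. Hence $N\to q$, which gives the upper bound.

If $q<\infty$ and $\delta$ is small, then $N=q$ and every minimizer in (2) is an exact relation. Case 1 of Lemma 5.1 applies with $t=0$ and $V=U$. The pairs constructed in Theorem 5.2 then have $\rho=\rho'$. ∎

Call $\lambda$ *typical* if, for some $A$, we have $|m\cdot\lambda|\ge e^{-A|m|}$ for all nonzero $m\in\mathbb Z^p$. For each such $m$, the weights with $|m\cdot\lambda|<e^{-|m|}$ occupy a subset of the simplex of measure $O(e^{-|m|})$. By the Borel–Cantelli lemma, almost every $\lambda$ is typical.

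**Corollary 6.2 (Typical Weights).** *If $\lambda$ is typical, then uniformly in $\epsilon$ and $\delta$,*
$$
\omega(\epsilon,\delta)\asymp\frac1{\sqrt L}+\frac1{\epsilon L},
\qquad
L\asymp\frac{\epsilon^{-1}+\log(1/\delta)}{\log\big(2+\epsilon\log(1/\delta)\big)}.
$$
*In particular, along any sequence of parameters, $\omega(\epsilon,\delta)\to0$ if and only if $\epsilon\log(1/\delta)\to\infty$.*

*Proof.* If $0<|m|\le L$, then $L|m\cdot\lambda|^{1/L}\ge e^{-A}L$. Hence $N\asymp L$. The estimate for $L$ follows because $x=\epsilon L>1$ solves $x\log x=\epsilon\log(1/\delta)$. ∎

Suppose now that we observe $n\ge3$ independent samples of the barycenter, with $\epsilon$, $\eta$ and $\lambda$ known. The minimax risk is
$$\mathcal R_n=\inf_{\widetilde{\boldsymbol\nu}}\ \sup_{\boldsymbol\nu\in\mathcal P(K)^p}\mathbb E\,D(\widetilde{\boldsymbol\nu},\boldsymbol\nu),$$
where the infimum runs over all estimators.

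**Corollary 6.3 (Minimax Rate).** *We always have $\mathcal R_n\ge\omega(\epsilon,1/n)/(2e)$. In particular, $\mathcal R_n\ge c$ whenever $n\le e^{1/\epsilon}$, with $c$ independent of $\epsilon$. If $\lambda$ is typical, $\eta$ is uniform on $K$ and $\epsilon$ is fixed, then*
$$\mathcal R_n\asymp\sqrt{\frac{\log\log n}{\log n}}.$$

*Proof.* If $\|\log\rho-\log\rho'\|_\infty\le1/n$, the likelihood ratio of the whole sample lies in $[1/e,e]$. By the triangle inequality for $D$, the two risks of any estimator have sum at least $D(\boldsymbol\nu,\boldsymbol\nu')/e$. This proves the first claim. If $n\le e^T$ and $\delta=1/n$, then $L\le eT$ and $\epsilon N\le2e$, so Theorem 5.2 gives the second. The lower bound in the last claim follows from Corollary 6.2.

For the upper bound, allow constants to depend on $\epsilon$. By (1), all the functions $\log\rho$ are uniformly bounded and uniformly Lipschitz. Since $\eta$ is uniform on a convex body, $g=\log(\rho/\rho')$ satisfies
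$$
\|g\|_\infty^{d+2}\le C\int g^2\,d\eta\le C\int g\,(\rho-\rho')\,d\eta\le CW_1(\rho\eta,\rho'\eta).
\tag{16}
$$
Let $\mu_n$ be the empirical measure. Partitioning $K$ into cubes of side $n^{-1/(d+2)}$ gives $\mathbb EW_1(\mu_n,\rho\eta)\le Cn^{-1/(d+2)}$.

Fix finitely many tuples whose barycenters form a $1/n$-net, in $W_1$, of the set of all barycenters. Select the tuple whose barycenter $\rho'\eta$ is closest to $\mu_n$. Then
$$W_1(\rho\eta,\rho'\eta)\le2W_1(\mu_n,\rho\eta)+1/n.$$
By (16) and Markov's inequality for probabilities, there is $\tau=\tau(d)>0$ such that $\|g\|_\infty\le n^{-\tau}$ outside an event of probability $Cn^{-\tau}$. The risk is at most $\omega(\epsilon,n^{-\tau})+Cn^{-\tau}$, and Corollary 6.2 gives the stated rate. ∎

## 7. Conclusions

Two mechanisms limit the recovery of the inputs from a fixed-reference barycenter. An almost Gaussian factor can always be moved from one input to another. Other factors can be moved when the weights nearly satisfy an integer relation. Theorem 5.2 shows that these two mechanisms account for the whole worst-case error, up to constants.

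The theorem also measures how the information disappears as the regularization vanishes. At any relative accuracy $e^{-O(1/\epsilon)}$, the worst-case error is of order one. At fixed regularization and for typical weights, the statistical rate is the square root of the Gaussian deconvolution rate.

The proofs rely on the quadratic cost and on compact supports. We have not determined the dependence of the constants on $d$ and $p$, nor the exact minimax rate when $\epsilon$ varies with $n$. Faster rates may hold for restricted inputs, such as measures with a fixed number of atoms.
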